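# The Number of Optimal Schedules in the Static Stochastic Ground Holding Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The schedule recommended by the static stochastic ground holding model depends on the ratio of airborne to ground delay cost. Since this ratio is a matter of judgment, the model is meant to be run over a range of values. We ask how many different schedules can result, given $T$ time periods, $Q$ capacity scenarios and no limit on the number of flights. For equally likely scenarios there are $O(QT^2)$. For arbitrary probabilities, the worst case is $\Theta(Q^T)$ when $T$ is fixed, lies between $\Omega(T^{Q-1})$ and $O(T^{Q+1})$ when $Q$ is fixed, and is at least $2^T$ when $Q=2T$.

Our main result is that exponential growth requires very unlikely scenarios. There are at most $T^{O(\log T)}/p_{\min}$ schedules, where $p_{\min}$ is the least scenario probability. The numerator cannot be made polynomial: with $O(T^5)$ scenarios, probabilities arbitrarily close to uniform can give $T^{\Omega(\log T/\log\log T)}$ schedules. Both results come from bounds for dual network problems in which the parameter acts on every node.

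## 1 Introduction

When bad weather threatens to reduce the arrival capacity of an airport, traffic managers hold some inbound flights at their origins. They must act before the weather is known. Holding too many flights wastes landing slots, and holding too few creates a queue in the air.

Richetta and Odoni [1] modeled this decision using a finite set of capacity scenarios. Ball, Hoffman, Odoni and Rifkin [2] gave a smaller, aggregate model and proved that it is the dual of a network flow problem. Kotnyek and Richetta [3] later clarified the relation between the two models.

The aggregate model has one policy parameter, the ratio $R$ of airborne to ground delay cost. Ball et al. propose that a manager vary $R$ and choose among the resulting schedules. They display four schedules for one example and call for further study of the dependence on $R$, citing initial work in [4] and [5]. This raises a basic question: how long is the full list of schedules? Its length $N$ is the number of corners on the efficient frontier between ground delay and expected airborne delay. It also governs the work needed to compute that frontier, which takes $O(N)$ solutions of the model [6]. We know of no earlier bounds on $N$ for this model.

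The literature on parametric networks does not settle the question. Monotone parametric minimum cuts change only linearly often [7], and shortest paths with parametric lengths change at most $n^{O(\log n)}$ times [8]. Minimum cost flows can change exponentially often as the amount sent between two nodes grows [9, 10]. In ground holding, however, the parameter acts equally on every time period, and this turns out to matter.

This paper makes three contributions. The first is the bound $N\le T^{O(\log T)}/p_{\min}$. It follows from a quasi-polynomial bound for uncapacitated flow problems on arbitrary networks, in which the demand at every node other than a root grows at a positive, polynomially bounded integer rate.

The second is a lower bound whose exponent matches up to a factor of order $\log\log T$. It shows that an arbitrarily small perturbation of uniform probabilities can take $N$ from polynomial to superpolynomial.

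The third concerns unrestricted probabilities. We find the exact order of the worst case for fixed $T$, and we place its exponent between $Q-1$ and $Q+1$ for fixed $Q$. All of these lower bounds use large aggregate demands.

Several tools are borrowed. Theorem 3.1 is an application of the lattice method of Topkis [11]. Counting breakpoints through edge directions is standard; see [12, 13]. Contracting arcs with large flow comes from strongly polynomial flow algorithms [14], and our recurrence has the same shape as that of Kalai and Kleitman [15].

Section 2 states the model. Section 3 proves the upper bounds, and Section 4 constructs instances with many schedules. Section 5 lists what remains open.

## 2 Model Formulation

We use the model of [2]. In period $t=1,\dots,T$, there are $D_t$ flights due to arrive. Scenario $q$ has probability $p_q>0$ and capacity $M_{q,t}$ in period $t$. Demands and capacities are nonnegative integers, and a capacity equal to the total demand is called *unlimited*. Flights remaining after period $T$ land at no further cost.

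A *plan* specifies the number $G_t$ of flights held on the ground past period $t$, with $G_0=0$. The planned arrivals are $A_t=D_t+G_{t-1}-G_t$, so the feasible plans form the polytope
$$\mathcal G=\{G:\ G_t\ge 0,\ \ G_t-G_{t-1}\le D_t\}.$$
The airborne queue in scenario $q$ is $W_{q,t}=(W_{q,t-1}+A_t-M_{q,t})^+$, with $W_{q,0}=0$. For $R>1$, put $\lambda=1/R$ and $\mu=1-\lambda$. The problem is to minimize
$$C(G)=\lambda\sum_t G_t+\sum_q p_q\sum_t W_{q,t}. \tag{1}$$

Let $Z_{q,t}=\sum_{s\le t}(D_s-M_{q,s})$, with $Z_{q,0}=0$. Unrolling the recursion gives
$$G_t+W_{q,t}=Z_{q,t}+\max_{0\le s\le t}(G_s-Z_{q,s}). \tag{2}$$
Write $\Phi_q(G)=\sum_t(G_t+W_{q,t})$ for the total delay in scenario $q$. Then $C=\sum_qp_q\Phi_q-\mu\sum_tG_t$. Up to a constant, the problem is therefore
$$\min\ \sum_{q,t}p_qU_{q,t}-\mu\sum_tG_t\quad\text{s.t.}\quad U_{q,t}-G_s\ge -Z_{q,s}\ \ (0\le s\le t),\quad G\in\mathcal G. \tag{3}$$
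Every constraint bounds a difference of two variables, so the vertices are integral. This is the dual network property of [2], and it allows us to treat $G$ as real.

A *schedule* is a plan that is the unique optimum for some $R>1$. We write $N$ for the number of schedules.

It will be useful to generalize (3). A *potential problem* has a finite set $V$ of nodes, a separate root $0$, and the form
$$\min\ \sum_{v\in V}(b_v-\nu a_v)\,y_v\quad\text{s.t.}\quad y_0=0,\quad y_u-y_v\ge c_{uv}\ \text{ for specified pairs }(u,v). \tag{4}$$
The *weights* $a_v$ are nonnegative integers, the *offsets* $b_v$ are real, and $\nu$ is the parameter. We assume that the feasible set has a vertex and that the minimum exists for every $\nu$. The dual is an uncapacitated flow problem with supply $b_v-\nu a_v$ at node $v$.

The optimal value of (4) is concave and piecewise linear in $\nu$, and its kinks are the *breakpoints*. A *solution* is a point that is the unique minimizer for some $\nu$. Problem (3) is the case $\nu=\mu$ with root $G_0$, where each $G_t$ has weight 1 and each $U_{q,t}$ has weight 0.

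## 3 Theoretical Results

We first show that the schedules are nested and give three elementary bounds on their number. We then prove the quasi-polynomial bound.

**Theorem 3.1** *Fix the demands and the scenarios. Let $G$ be optimal for $(p,\mu)$ and $G'$ for $(p',\mu')$. If $p_q/\mu>p'_q/\mu'$ for every $q$, then $G\le G'$.*

PROOF: The set $\mathcal G$ is closed under componentwise minimum $\wedge$ and maximum $\vee$. By (2), each $\Phi_q$ is nondecreasing and submodular. Put
$$\delta=\sum_t(G_t-G'_t)^+,\qquad d_q=\Phi_q(G)-\Phi_q(G\wedge G')\ge0 .$$
Submodularity gives $\Phi_q(G\vee G')-\Phi_q(G')\le d_q$. Comparing $G$ with $G\wedge G'$, and $G'$ with $G\vee G'$, we obtain
$$\sum_q (p_q/\mu)\,d_q\ \le\ \delta\ \le\ \sum_q(p'_q/\mu')\,d_q .$$
Hence every $d_q$ is zero, and so is $\delta$. □

Taking $p'=p$ shows that ground holding never decreases as $R$ grows. Between consecutive breakpoints the optimal set is constant, so by the theorem it is a single plan. Thus $N$ is one more than the number of breakpoints of (3) in $(0,1)$.

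The list of schedules also brackets the effect of errors in the probabilities. Suppose that each true probability lies strictly between $(1-\varepsilon)p_q$ and $(1+\varepsilon)p_q$, and that $\mu<1-\varepsilon$. Then the true optimum lies between the plans computed from $p$ at $\mu/(1+\varepsilon)$ and $\mu/(1-\varepsilon)$.

We next locate the breakpoints of (4). At a breakpoint the optimal face contains an edge. The constraints tight along that edge form a graph on $V\cup\{0\}$ with exactly one component $S$ that avoids the root, and the direction of the edge is the indicator vector of $S$. Therefore every breakpoint $\nu$ satisfies
$$\sum_{v\in S}b_v=\nu\sum_{v\in S}a_v\quad\text{for some nonempty }S\subseteq V. \tag{5}$$

**Theorem 3.2** *(a) If every $p_q$ is a multiple of $1/m$, then $N\le mT(T+1)/2$.*

*(b) For any probabilities, $N\le T(T+1)^Q$.*

*(c) For any probabilities, $N\le (T+1)^{T-1}(Q+2)^T$.*

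PROOF: By (5), every breakpoint in $(0,1)$ has the form $\sum_qp_qk_q/j$. Here $1\le j\le T$, and the integers $k_q\in[0,T]$ are not all zero. This proves (b). In case (a), each $j$ allows at most $mj-1$ values.

For (c), a schedule gives a vertex of (3), whose tight constraints form a connected graph. Eliminating the nodes $U_{q,t}$ leaves a connected graph on $G_0,\dots,G_T$. Each of its edges is a relation
$$G_s-G_{s'}=Z_{q,s}-Z_{q,s'},\qquad G_t-G_{t-1}=D_t,\qquad\text{or}\qquad G_t-G_0=0 .$$
A spanning tree of such relations determines $G$. There are $(T+1)^{T-1}$ trees and at most $Q+2$ relations for each pair. □

Part (a) says nothing about probabilities that are only close to multiples of $1/m$. To treat these we use the dual flow.

Let $y$ be optimal for (4) at $\nu_0$. By duality there are multipliers $f_{uv}\ge0$, positive only on constraints tight at $y$, such that
$$b_v-\nu_0a_v=\sum_wf_{vw}-\sum_uf_{uv}\qquad(v\in V). \tag{6}$$

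**Lemma 3.3** *Suppose the total weight is at most $\alpha$. If $f_{uv}>\alpha|\nu-\nu_0|$, then constraint $(u,v)$ is tight at every optimum for $\nu$.*

PROOF: Suppose it is slack at an optimum $y'$, and put $d=y'-y$. Then $d_u>d_v$. Let $S=\{w\in V\cup\{0\}:d_w\ge d_u\}$. A constraint $(i,j)$ with $i\in S$ and $j\notin S$ is slack at $y'$. A constraint with $i\notin S$ and $j\in S$ is slack at $y$, so its multiplier is zero.

Starting from $y'$, lower the nodes of $S$ at unit rate. If $S$ contains the root, raise the other nodes instead. A small move is feasible. By (6), the objective for $\nu_0$ falls at rate at least $f_{uv}$. The rate for $\nu$ differs from this by at most $\alpha|\nu-\nu_0|$, so $y'$ is not optimal. □

Constraints that stay tight on an open parameter interval can be *contracted*. We make them equalities, merge their ends, and add the weights and offsets of merged nodes. The result is a smaller potential problem. On the interval, its optimal value differs from the original by an affine function of $\nu$, so it has the same breakpoints there.

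**Theorem 3.4** *A potential problem with $n\ge1$ nodes, all of positive weight, and total weight at most $\alpha$ has at most $(3\alpha^5)^{\log_{4/3}n}$ breakpoints.*

PROOF: We may take $\alpha$ to be an integer. For $n\le\alpha$, let $h(n)$ be the largest number of breakpoints of such a problem with at most $n$ nodes. Put $\tau_v=b_v/a_v$, let $m$ be a median of these numbers, and let $\rho=\max_v|\tau_v-m|$. By (5), all breakpoints lie in $[m-\rho,m+\rho]$. If $\rho=0$ there is at most one, so assume $\rho>0$.

After redundant parallel constraints are discarded, each sum in (6) has at most $n\le\alpha$ terms. Since $a_v\ge1$, every node $v$ meets a constraint whose multiplier at $\nu_0$ is at least $|\tau_v-\nu_0|/\alpha$.

*Near the median.* Take $\nu_0=m$ and a node with $|\tau_v-m|=\rho$. It meets a constraint with multiplier at least $\rho/\alpha$. By Lemma 3.3, this constraint can be contracted on the interval $|\nu-m|<\rho/\alpha^2$. That interval therefore contains at most $h(n-1)$ breakpoints.

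*Away from the median.* If $|\nu_0-m|\ge\rho/\alpha^2$, then at least $n/2$ nodes satisfy $|\tau_v-\nu_0|\ge\rho/\alpha^2$. Each meets a constraint with multiplier at least $\rho/\alpha^3$. All these constraints can be contracted on $|\nu-\nu_0|<\rho/\alpha^4$. They touch at least $n/2$ nodes, so contraction removes at least $n/4$ nodes. At most $2\alpha^4$ such intervals cover the rest of $[m-\rho,m+\rho]$.

Combining the two cases,
$$h(n)\le\max\{1,\ h(n-1)+2\alpha^4h(\lfloor3n/4\rfloor)\},\qquad h(0)=0 .$$
Since $h$ is nondecreasing and $n\le\alpha$, this gives $h(n)\le1+2\alpha^5h(\lfloor 3n/4\rfloor)$. The bound follows by induction from $h(1)\le1$. □

**Corollary 3.5** *Every ground holding instance satisfies*
$$N\ \le\ 1+\frac{T(T+1)}{p_{\min}}\,(3T^5)^{\log_{4/3}T}.$$

PROOF: Fix $\mu_0$. The node $U_{q,t}$ occurs in at most $T+1$ constraints of (3), and by (6) their multipliers sum to $p_q$. One multiplier is thus at least $p_{\min}/(T+1)$. The total weight is $T$, so its constraint stays tight while
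$$|\mu-\mu_0|<\frac{p_{\min}}{T(T+1)} .$$
On this interval we can merge every $U_{q,t}$ into some $G_s$, possibly the root. The remaining nodes have positive weights with sum at most $T$, so Theorem 3.4 applies. At most $T(T+1)/p_{\min}$ such intervals cover $(0,1)$. □

## 4 Examples

We now construct instances with many schedules. In each case we use the fact that a strict local minimum of a convex function is its unique global minimum. We can increase $T$ without changing $N$ by adding initial periods with no demand. We can increase $Q$ by splitting a scenario into identical copies.

### 4.1 One bad period

In the first example, capacity equals demand except in one period, whose time and severity are uncertain.

**Theorem 4.1** *For all $T\ge1$ and $k\ge2$, some instance with $Q=kT$ has $N\ge k^T$.*

PROOF: Let $h_t=(k+1)^{T-t}$ and $D_t=B=(k+1)^T$. For $1\le i\le k$, scenario $(t,i)$ has capacity $B-ih_t$ in period $t$ and $B$ in the others. Its probability is $\pi_t$, where $\pi_{t+1}=\pi_t/(kT)$ and $k\sum_t\pi_t=1$.

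Use the coordinates $g_t=G_t-G_{t-1}$. When all $g_t$ are positive, scenario $(t,i)$ has no queue before period $t$. Its queue in period $s\ge t$ is $(ih_t-g_t-\dots-g_s)^+$.

Fix $j\in\{1,\dots,k\}^T$ and consider the feasible plan $g_t=j_th_t$. It satisfies $0<g_{t+1}+\dots+g_s<h_t$ whenever $s>t$. Near this plan, therefore,
$$C=\text{const}+\sum_t\big[(T-t+1)\,r_t\,g_t+\pi_t(j_th_t-g_t)^+\big],\qquad r_t=\lambda-\sum_{u\le t}\pi_u(k-j_u).$$
The plan is a strict local minimum if $0<(T-t+1)r_t<\pi_t$ for all $t$.

Choose $\lambda$ so that $r_T=\pi_T/2$. For $t<T$, backward induction gives
$$0<r_t\le(k-1)\pi_{t+1}+r_{t+1}<k\pi_{t+1}=\pi_t/T .$$
The same step gives $0<\lambda<k\pi_1\le1$. Hence each $j$ yields a schedule. □

With Theorem 3.2(c), this shows that the worst case is $\Theta(Q^T)$ for fixed $T$. The case $T=1$ shows that the linear dependence on $1/p_{\min}$ in Corollary 3.5 is necessary.

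### 4.2 A fixed number of scenarios

The schedules above run through the values of a counter, using $k$ scenarios for each digit. In the next example, one scenario supplies an entire digit.

**Theorem 4.2** *For all $L\ge1$ and $k\ge2$, some instance with $Q=L+1$ and $T=2^Lk$ has $N\ge(k-1)^L$. Hence the worst case is $\Omega(T^{Q-1})$ for fixed $Q$.*

PROOF: Divide time into blocks $b=1,\dots,2^L$ of $k$ periods each. The demand is $B=k^L$ in the first period of each block and zero otherwise. Let $h_\ell=k^{L-\ell}$, and let $r(b)$ be the exponent of 2 in $b$.

Scenario $\ell\in\{1,\dots,L\}$ has probability $\varepsilon^\ell$, for a small $\varepsilon>0$. For each multiple $b$ of $2^\ell$, put $a=b-2^{\ell-1}$. The capacity is zero in the blocks strictly between $a$ and $b$. It is $2^{\ell-1}B-kh_\ell$ in the first period of block $b$, and $h_\ell$ in the other periods of that block. All remaining capacities are unlimited.

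Scenario 0 has the remaining probability $p_0$. Its capacity is unlimited in the first period of each block and zero otherwise.

*Optimal plans are constant on blocks.* Suppose some arrivals are planned after the first period of a block, and move an amount $\delta$ of them to that first period. Ground delay falls by at most $k\delta$ and no $\Phi_q$ increases. Airborne delay thus rises by at most $k\delta$ in any scenario, while in scenario 0 it falls by at least $\delta$. The move is an improvement once $p_0>k(1-p_0)$.

Write $y_b$ for the value of $G$ on block $b$. Scenario 0 now has no airborne delay. In scenario $\ell$, the pair $(a,b)$ contributes
$$k\sum_{a<b'<b}\big((b'-a)B+y_a-y_{b'}\big)+\sum_{e=1}^k(eh_\ell+y_a-y_b)^+. \tag{7}$$
Here $r(a)=\ell-1$, and $r(b')\le\ell-2$ for $a<b'<b$.

*The schedules.* Fix $j\in\{1,\dots,k-1\}^L$, and set
$$y^*_b=\sum_{\ell\le r(b)}j_\ell h_\ell,\qquad k\lambda=\sum_{\ell=1}^L\varepsilon^\ell(k-j_\ell)+\varepsilon^{L+1}.$$
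The plan $y^*$ is feasible because $0\le y^*_b<B$. In (7), the difference $y^*_b-y^*_a$ equals $j_\ell h_\ell$ if $r(b)=\ell$. Otherwise it lies strictly between $j_\ell h_\ell$ and $(j_\ell+1)h_\ell$.

Put $x_b=y_b$ for odd $b$, and $x_b=y_b-y_{b-2^{r(b)-1}}$ for even $b$. Near $y^*$,
$$C=\text{const}+\sum_b\gamma_by_b+\sum_{b\text{ even}}\varepsilon^{r(b)}\big(j_{r(b)}h_{r(b)}-x_b\big)^+ .$$
For a block with $r(b)=r$, the coefficient $\gamma_b$ is the sum of:

- $k\lambda$, from ground delay;
- $-\varepsilon^\ell(k-j_\ell)$, from each scenario $\ell$ with $1\le\ell\le r$;
- a nonnegative multiple of $\varepsilon^{r+1}$, from scenario $r+1$ if it exists;
- $O(\varepsilon^{r+2})$, from the later scenarios.

Thus $\gamma_b=\kappa_b\varepsilon^{r+1}+O(\varepsilon^{r+2})$, where $\kappa_b\ge1$ does not depend on $\varepsilon$.

Each $y_b$ is $x_b$ plus a sum of variables $x_a$ with $r(a)<r(b)$. In the coordinates $x$, the linear coefficient of $x_b$ is therefore also $\kappa_b\varepsilon^{r+1}+O(\varepsilon^{r+2})$. For small $\varepsilon$ it lies in $(0,\varepsilon^r)$.

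It follows that the cost has a strict local minimum when each even $x_b$ is at its kink and each odd $x_b$ is at its lower bound 0. This point is $y^*$. Its last coordinate determines $j$, so the schedules are distinct. □

### 4.3 Nearly equal probabilities

The preceding examples use probabilities of very different sizes. We now show that superpolynomial growth occurs without them.

**Theorem 4.3** *There is a constant $c>0$ with the following property. For every sufficiently large $T$ there are demands and $Q=O(T^5)$ scenarios such that probability vectors arbitrarily close to uniform give $N\ge T^{c\log T/\log\log T}$.*

With exactly uniform probabilities, the same instances have $N=O(T^7)$ by Theorem 3.2(a).

Call a potential problem *admissible* if its feasible set is bounded, its constants $c_{uv}$ are integers, and its weights are positive. We first embed admissible problems in the ground holding model and then build one with many solutions.

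**Lemma 4.4** *Suppose an admissible problem has total weight $n$ and $J$ solutions. Then there are demands and $O(n^5)$ scenarios over $n$ periods such that probability vectors arbitrarily close to uniform give $N\ge J$.*

PROOF: Split each node into nodes of weight 1, constrained to be equal, and divide its offset among them. Translate the feasible set $P$ by an integer vector so that it is nonnegative. Identify the variables with $G_1,\dots,G_n$. Set $D_t=B$, where the integer $B$ exceeds every $|c_{uv}|$ and every coordinate on $P$. Then $P\subseteq\mathcal G$.

We may assume there are at most $n(n+1)$ constraints. The violation of a constraint between indices $s<t$ has the form $(G_s-G_t+c)^+$ or $(G_t-G_s-c)^+$, and these two expressions differ by an affine function. For each constraint, create a scenario with capacity zero in periods $s+1,\dots,t-1$, capacity $(t-s)B-c$ in period $t$, and unlimited capacity elsewhere. Its airborne delay is
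$$(G_s-G_t+c)^++\sum_{s<u<t}\big((u-s)B+G_s-G_u\big).$$
Summing over these scenarios gives $\Pi(G)+\sum_t\gamma_tG_t+\text{const}$. Here $\Pi$ is the total violation, and the $\gamma_t$ are integers with $|\gamma_t|<\Gamma=n^2(n+1)+1$.

Next, let $E_t$ be the scenario with capacity zero in period $t$ and unlimited capacity elsewhere. Its airborne delay is $B+G_{t-1}-G_t$. Add $\sum_{u\ge t}(\Gamma+\gamma_u)\ge1$ copies of each $E_t$, and add $\Gamma$ scenarios with unlimited capacity throughout. Now $\Gamma<Q=O(n^5)$, and the airborne delays of all scenarios sum to
$$\Pi(G)-\Gamma\sum_tG_t+\text{const}.$$

Give one copy of each $E_t$ the mass $1-\eta\sum_{u\ge t}b_u$, and give every other scenario mass 1. Divide by the total mass $m$ to obtain probabilities. These tend to uniform as $\eta\to0$. For fixed $\nu$ and small $\eta>0$, the value $\lambda=(\Gamma-\eta\nu)/m$ lies in $(0,1)$, and
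$$m\,C(G)=\Pi(G)+\eta\sum_t(b_t-\nu)G_t+\text{const}.$$

The function $\Pi$ is convex, piecewise linear and nonnegative on the polytope $\mathcal G$, and it vanishes exactly on $P$. For small $\eta$, the minimizers of $C$ are therefore the minimizers of $\sum_t(b_t-\nu)G_t$ over $P$. Every sufficiently small $\eta$ works simultaneously for $J$ values of $\nu$ that exhibit the $J$ solutions. □

**Lemma 4.5** *Suppose an admissible problem has $n\ge1$ nodes, total weight $\alpha$ and $J$ solutions. For every integer $s\ge1$ there is an admissible problem with at least $2^sJ$ solutions, at most $9s\max(n,2^s)$ nodes, and total weight at most $14s^2\alpha+10sn3^s$.*

PROOF: The new problem runs through the old solutions in each of $2^s$ phases. In each phase, $s$ auxiliary nodes attach to every old node and cancel the accumulated growth of the parameter. A few heavy nodes, called clocks, determine which auxiliary nodes attach.

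Choose an integer $K$ with $|y_v|<K$ for all $v$ and all feasible $y$. For $0\le j<2^s$ with binary digits $j_0,\dots,j_{s-1}$, put $\nu_j=\sum_ij_i3^i$. Let
$$H=3^s,\qquad\omega=2(s+1)\alpha+(n+1)H .$$
Note that $H-\nu_j\ge2$ for every $j$.

*The construction.* The clocks are $x_0$ and $d_{i,\beta}$, for $0\le i<s$ and $\beta\in\{0,1\}$. Each clock $\xi$ has a target $\theta_{\xi,j}$ and a load $\ell_{\xi,j}$ in phase $j$:

| Clock $\xi$ | Target $\theta_{\xi,j}$ | Load $\ell_{\xi,j}$ |
|---|---|---|
| $x_0$ | $3Kj$ | $0$ |
| $d_{i,\beta}$ with $\beta=j_i$ | $3Kj-K$ | $0$ |
| $d_{i,\beta}$ with $\beta\ne j_i$ | $3Kj+K$ | $n(H-\nu_j)+\beta(s+1)\alpha3^i$ |

The targets of each clock increase strictly with $j$. Define
$$\sigma_{\xi,j}=(\omega+j)\nu_j-\ell_{\xi,j}-1\quad(0\le j<2^s),\qquad\sigma_{\xi,2^s}=\sigma_{\xi,2^s-1}+H .$$
The new problem has a new root and the following nodes, named by their variables:

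| Node | Constraints | Weight | Offset |
|---|---|---|---|
| $x_v$, $v\in V$ | the old ones, with $x_0$ replacing the old root | $(s+1)a_v-s$ | $(s+1)b_v-sH$ |
| clock $\xi$ | as in the other rows | $\omega$ | $\sigma_{\xi,0}$ |
| $z_{v,i,\beta}$, $v\in V$ | $z_{v,i,\beta}\ge x_v$, $\ z_{v,i,\beta}\ge d_{i,\beta}$ | $1$ | $H+\beta(s+1)a_v3^i$ |
| $w_{\xi,h}$, $0\le h<2^s$ | $w_{\xi,h}\ge\xi$, $\ w_{\xi,h}\ge\theta_{\xi,h}$ | $1$ | $\sigma_{\xi,h+1}-\sigma_{\xi,h}$ |

There are $(2s+1)(n+1+2^s)$ nodes. The total weight is $(s+1)\alpha+sn+(2s+1)(\omega+2^s)$. Both quantities satisfy the stated bounds.

*Every $w_{\xi,h}$ has offset at least $H$.* For the last $h$ this holds by definition. For the others, the offset is at least
$$\omega(\nu_{h+1}-\nu_h)-(\ell_{\xi,h+1}-\ell_{\xi,h}).$$
We always have $\nu_{h+1}-\nu_h\ge1$, so the claim holds if the load does not increase.

The load of $d_{i,\beta}$ can increase only when digit $i$ changes, and then by at most $nH+(s+1)\alpha3^i$. If the highest digit that changes is $i'\ge i$, then $\nu_{h+1}-\nu_h=(3^{i'}+1)/2$. Hence $\omega(\nu_{h+1}-\nu_h)\ge(s+1)\alpha3^i+(n+1)H$, and the claim follows.

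*Each phase contains each old solution.* Let $y^*$ be the unique old minimizer at parameter $\nu'$. Scaling all old offsets by a positive number scales the corresponding parameters and preserves the solutions. We may therefore assume that all $b_v$, and the $J$ values $\nu'$, are as small as we wish. This does not affect $K$, $H$, $\omega$ or $\sigma$.

Take $\nu=\nu_j+\nu'$. Every $z$ and $w$ has a positive objective coefficient, so at an optimum it equals the larger of its two lower bounds. Substituting these maxima leaves a convex function of the clocks and the $x_v$. Put $y_v=x_v-x_0$. We examine this function near the point where $y=y^*$ and every clock is at its phase-$j$ target.

In this neighborhood, $z_{v,i,j_i}=x_v$ and $z_{v,i,1-j_i}=d_{i,1-j_i}$. The coefficient of $x_v$ becomes
$$(s+1)b_v-sH-\big((s+1)a_v-s\big)\nu+\sum_i\big(H+j_i(s+1)a_v3^i-\nu\big)=(s+1)(b_v-\nu'a_v).$$
The function is thus $s+1$ times the old objective in $y$, plus one univariate function for each clock. Apart from a linear term that tends to zero with $\nu'$ and the $b_v$, the function for clock $\xi$ is locally
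$$(\sigma_{\xi,0}-\omega\nu_j+\ell_{\xi,j})\,\xi+\sum_{h}(\sigma_{\xi,h+1}-\sigma_{\xi,h}-\nu)\max(\xi,\theta_{\xi,h}).$$

At $\nu'=0$, its slope just to the left of $\theta_{\xi,j}$ is
$$\sigma_{\xi,j}-(\omega+j)\nu_j+\ell_{\xi,j}=-1 .$$
Its slope just to the right is at least $-1+H-\nu_j\ge1$. These signs persist when $\nu'$ and the $b_v$ are small. The point is therefore a strict local minimum, and hence a solution.

Different pairs $(j,y^*)$ give different points. Adding integer bounds on all variables, wide enough to contain these points, makes the problem admissible. □

PROOF OF THEOREM 4.3: Let $s=\lfloor\log_{12}T\rfloor$. Start with one node of weight 1 constrained to $[0,1]$, and apply Lemma 4.5 repeatedly. By induction, after $i$ applications there are at most $(9s)^i2^s$ nodes, the total weight is at most $(24s^2)^i6^s$, and there are at least $2^{si}$ solutions.

Take $i=\lfloor s/\log_2(24s^2)\rfloor$. The total weight is then at most $12^s\le T$. The number of solutions is at least
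$$2^{\Omega(s^2/\log s)}=T^{\Omega(\log T/\log\log T)}.$$
Lemma 4.4 completes the proof. □

## 5 Conclusion

The schedules produced by varying the cost ratio are always nested, but their worst-case number depends strongly on the scenario probabilities. It is polynomial when the probabilities have a polynomially bounded common denominator, as they do when stated in whole percentages. It is superpolynomial but at most quasi-polynomial when they are only bounded below by an inverse polynomial. With no restriction it can be exponential.

Several questions remain open:

- The exponents in Corollary 3.5 and Theorem 4.3 differ by a factor of order $\log\log T$.
- For fixed $Q\ge2$, we have not determined where the exponent of $T$ lies between $Q-1$ and $Q+1$.
- The probabilities in Theorem 4.3 are chosen adversarially. Random perturbation of arc costs is known to remove exponential behavior from successive shortest paths [16]. We do not know whether randomly perturbing only the $Q$ probabilities has the same effect here.

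The large demands in our examples are unavoidable. With $F$ flights, the nested integer schedules number at most $TF+1$. The lower bounds thus describe the aggregate model when demands are large, and they do not predict long lists at any particular airport.

Finally, Theorem 3.4 and Lemma 4.5 make no use of air traffic. They apply to uncapacitated transshipment in which demand grows uniformly at all nodes but one. For that problem on $n$ nodes, the worst-case number of breakpoints lies between $n^{\Omega(\log n/\log\log n)}$ and $n^{O(\log n)}$.
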